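# An Elementary Proof of the Rate of Convergence of Shape Restricted Smoothing Splines

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Mammen & Thomas-Agnan (1999) showed that a smoothing spline of order $k$, restricted by $m^{(r)}\ge 0$, converges in the empirical norm at rate $n^{-p/(2p+1)}$, where $p=\max(k,r)$. Their result assumes that the regression function lies in the restricted Sobolev class, that the penalty weight is of order $n^{-2p/(2p+1)}$ and, for $r>k$, that a bound on $m^{(r-1)}$ is imposed. We prove this result for all $k\ge1$ and $r\ge0$, for arbitrary design points in $[0,1]$ and for random penalty weights. The proof uses one deterministic partition of the design, polynomial interpolation and Doob's inequality. It needs no entropy bounds, chaining or exponential inequalities. As a consequence, the independent centred errors need only have bounded variances, in place of subexponential tails.

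*Key words:* convexity, Doob's inequality, polynomial interpolation, rates of convergence, shape restrictions, smoothing splines

## 1. Introduction

This paper gives a short proof of the main result of Mammen & Thomas-Agnan (1999), their proposition 1. That result is the rate of convergence of smoothing splines under a restriction on the sign of the $r$th derivative. The values $r=0,1,2$ correspond to positive, monotone and convex curves.

The observations are

$$Y_i=m_0(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with fixed points $0\le x_1\le\dots\le x_n\le1$ and independent errors of mean zero. The design and the error distributions may change with $n$, and ties are allowed.

For $k\ge1$, let $\mathcal H_k$ consist of the functions $m$ on $[0,1]$ for which $m^{(k-1)}$ is absolutely continuous and

$$J(m)^2=\int_0^1m^{(k)}(x)^2\,dx<\infty .$$

For $r\ge1$ and $0<D\le\infty$ put

$$\mathcal M_{k,r}(D)=\{m\in\mathcal H_k:\ m^{(r-1)}\text{ is monotone},\ |m^{(r-1)}|\le D\}.$$

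As usual, this means that $m$ is an $(r-1)$-fold indefinite integral of a monotone function $m^{(r-1)}:[0,1]\to\mathbb R$. Either direction of monotonicity is admitted. For $r=0$ the class consists of the positive functions in $\mathcal H_k$. Given a weight $\lambda_n>0$, the constrained smoothing spline is

$$\hat m_n=\arg\min_{m\in\mathcal M_{k,r}(D)}\Big[\frac1n\sum_{i=1}^n\{Y_i-m(x_i)\}^2+\lambda_nJ(m)^2\Big]. \tag{2}$$

Rates for the uniform design and $r\le k$ go back to Utreras (1985). The general proof of Mammen & Thomas-Agnan (1999) follows Mammen & van de Geer (1997). It rests on the entropy bounds of Birman & Solomjak (1967), on a bound for weighted empirical processes from van de Geer (1990), and on Birgé & Massart (1993) for subexponential errors. For $r\le k$ one can also compare $\hat m_n$ with the unconstrained spline, of which it is a projection when the direction of monotonicity is fixed. This comparison does not give the faster rate that holds for $r>k$.

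Entropy has been avoided in some neighbouring problems. For isotonic least squares, Zhang (2002) and Chatterjee *et al.* (2015) combine the min-max formula with martingale inequalities and need only second moments. For total variation penalties of any order, Ortelli & van de Geer (2021), building on Dalalyan *et al.* (2017), project the errors onto piecewise polynomials. They treat equidistant design and Gaussian errors, and their rate has an extra logarithmic factor.

We borrow the martingale inequality from the first line of work and the local projection from the second. We also use the idea that a shape restriction turns a bound in mean square into a local bound. Han & Wellner (2018) and Kuchibhotla & Patra (2022) use this idea, together with entropy, to obtain rates up to logarithmic factors for convex regression under weak moment conditions. What we have not found in earlier work is the partition in lemma 1 below and the way it is used in (11). Together they give the exact rate from a single scale, for every design.

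Section 2 states the rate and the matching lower bound. Section 3 records some variants that come with the same proof. All proofs are in section 4.

## 2. Rates of convergence

We write $\|g\|_n^2=n^{-1}\sum_{i=1}^ng(x_i)^2$. About the size of the errors we assume only that, for a constant $\sigma<\infty$,

$$E\epsilon_i^2\le\sigma^2\qquad\text{for }1\le i\le n,\ n\ge1. \tag{3}$$

**Proposition 1**

*Let $k\ge1$ and $r\ge0$ be integers and $p=\max(k,r)$. Assume (1) and (3) with $m_0\in\mathcal M_{k,r}(D)$, where $D<\infty$ if $r>k$, and $D\le\infty$ if $r\le k$. Let $\lambda_n>0$ be random, with $\lambda_n=O_P(n^{-2p/(2p+1)})$ and $\lambda_n^{-1}=O_P(n^{2p/(2p+1)})$. Then*

$$\|\hat m_n-m_0\|_n=O_P(n^{-p/(2p+1)})\qquad\text{and}\qquad J(\hat m_n)^2=O_P(1). \tag{4}$$

This contains proposition 1 of Mammen & Thomas-Agnan (1999). Their assumption $E\exp(t|\epsilon_i|)<C$ implies (3) with $\sigma^2=2C/t^2$. Their requirement that $D$ be large enough appears here as $D\ge\sup|m_0^{(r-1)}|$. The weight $\lambda_n$ may depend on the data in any way.

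The idea of the proof is as follows. We have to bound $\sum\epsilon_ig(x_i)$ for $g=\hat m_n-m_0$, and we cut the design into $O(n^{1/(2p+1)})$ blocks. On each block the sum is at most a random factor with bounded second moment, multiplied by a combination of the norm of $g$ and the variation of $g^{(p-1)}$ on that block. Taking the maximum of these random factors would spoil the rate, but no maximum is needed. For $r\le k$ the variation is controlled by the penalty. For $r>k$ monotonicity controls it, up to a deterministic term, by the norm of $g$ on the two adjacent blocks. In both cases the Cauchy–Schwarz inequality adds up the blocks.

The rate is optimal over the balls

$$\mathcal M_{k,r}(A,D)=\{m\in\mathcal M_{k,r}(D):J(m)^2\le A\}.$$

This is proposition 2 of Mammen & Thomas-Agnan (1999). We include it for completeness. Its proof is the standard hypercube argument, which they also use.

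**Proposition 2**

*Let $0<A<\infty$ and $D>0$. Assume (1) with i.i.d. $N(0,\sigma^2)$ errors, $\sigma>0$. Put $x_0=0$ and $x_{n+1}=1$, and suppose that for large $n$ the numbers $n(x_{i+1}-x_i)$, $0\le i\le n$, lie between two positive constants. If $\|\cdot\|$ is either $\|\cdot\|_n$ or the norm of $L_2[0,1]$, then*

$$\liminf_{n\to\infty}\ n^{2p/(2p+1)}\inf_{\tilde m_n}\ \sup_{m_0\in\mathcal M_{k,r}(A,D)}E_{m_0}\|\tilde m_n-m_0\|^2>0,$$

*the infimum being taken over all estimators.*

## 3. Modifications of the model and of the estimate

The proof of proposition 1 ends in an inequality that holds for every $n$, with constants that do not depend on the design. It therefore covers the extensions mentioned by Mammen & Thomas-Agnan (1999), which are (i) and (ii) below. It also bounds the expected loss, so that the upper and lower bounds can be stated for the same risk.

**Corollary 1**

*Fix $A<\infty$, and let $k$, $r$, $D$, $\lambda_n$ and the errors be as in proposition 1.*

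*(i) Statement (4) remains true if $m_0\in\mathcal M_{k,r}(A,D)$ depends on $n$. It also remains true if $\hat m_n$ minimizes the criterion in (2) over a subset of $\mathcal M_{k,r}(D)$ that contains $m_0$.*

*(ii) Statement (4) remains true for random design points $X_i\in[0,1]$, if the pairs $(X_i,\epsilon_i)$ are independent, $E(\epsilon_i\mid X_i)=0$ and $E(\epsilon_i^2\mid X_i)\le\sigma^2$ a.s.*

*(iii) If $\lambda_n$ is deterministic, then*

$$\sup_{m_0\in\mathcal M_{k,r}(A,D)}E_{m_0}\|\hat m_n-m_0\|_n^2=O(n^{-2p/(2p+1)}).$$

By (i), one may fix the direction of monotonicity or impose several shape restrictions together.

## 4. Proofs

*Proof of proposition 1.* Put

$$s=p-1,\qquad N=n^{1/(2p+1)},$$

so that $N\ge1$ and $n=N^{2s+3}$. Write $V(f,I)$ for the total variation of $f$ on a closed interval $I$. Let $\mathcal G_s$ be the space of $s$-fold indefinite integrals $g$ of functions $g^{(s)}$ of bounded variation on $[0,1]$. It contains $\mathcal M_{k,r}(D)$. For $z\in[0,1]^s$ put

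$$\pi_z(x)=\frac{(x-z_1)\cdots(x-z_s)}{s!}\qquad(\pi_z=1\text{ if }s=0).$$

A *block* is a non-empty set $B$ of consecutive indices. With $I_B$ the smallest interval containing $\{x_i:i\in B\}$, we measure its size by

$$\rho(B)=\min_{z\in I_B^s}\Big\{\sum_{i\in B}\pi_z(x_i)^2\Big\}^{1/2}.$$

We use three lemmas, which are proved after the proposition.

**Lemma 1**

*The indices $1,\dots,n$ can be split into consecutive blocks $B_1,\dots,B_L$, depending only on the design and on $p$, such that $L\le3N$, $\rho(B_j)\le2N$ for all $j$, and $\rho(B_j)\ge N$ for $j<L$.*

Write $I_j=I_{B_j}$ and let $h_j$ be its length. These intervals have at most endpoints in common, so $\sum h_j\le1$. Put

$$|g|_j^2=\sum_{i\in B_j}g(x_i)^2,\qquad |g|^2=\sum_{j=1}^L|g|_j^2=n\|g\|_n^2 .$$

**Lemma 2**

*Let $\kappa=(2\sqrt p+4)\sigma$. There are random variables $Z_1,\dots,Z_L\ge0$ with $EZ_j^2\le\kappa^2$ such that, simultaneously for all $g\in\mathcal G_s$,*

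$$\sum_{i\in B_j}\epsilon_ig(x_i)\le Z_j\big\{|g|_j+N\,V(g^{(s)},I_j)\big\}. \tag{5}$$

**Lemma 3**

*If $s\ge1$, $j<L$ and $g\in\mathcal G_s$, then*

$$\inf_{I_j}g^{(s)}\le|g|_j/N. \tag{6}$$

Now let $g=\hat m_n-m_0$ and $\mu_n=n\lambda_n/N$. By assumption, $\mu_n$ and $\mu_n^{-1}$ are $O_P(1)$. The criterion in (2) is no larger at $\hat m_n$ than at $m_0$. This gives the usual basic inequality

$$|g|^2+N\mu_nJ(\hat m_n)^2\le2\sum_{i=1}^n\epsilon_ig(x_i)+N\mu_nJ(m_0)^2. \tag{7}$$

Put $V_j=V(g^{(s)},I_j)$ and $T=(\sum_jZ_j^2)^{1/2}$, so that $ET^2\le3\kappa^2N$. Summing (5) gives

$$\sum_{i=1}^n\epsilon_ig(x_i)\le T|g|+N\sum_{j=1}^LZ_jV_j. \tag{8}$$

We will deduce that

$$\sum_{i=1}^n\epsilon_ig(x_i)\le3T|g|+N\{UJ(\hat m_n)+W\} \tag{9}$$

for random variables $U,W\ge0$ such that $EU^2$ and $EW$ are bounded in $n$.

*The case $r\le k$.* Here $s=k-1$, and

$$V_j=\int_{I_j}|g^{(k)}|\le h_j^{1/2}\Big\{\int_{I_j}(g^{(k)})^2\Big\}^{1/2}.$$

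Put $U=(\sum_jh_jZ_j^2)^{1/2}$. Then $EU^2\le\kappa^2$, and the Cauchy–Schwarz inequality gives

$$\sum_jZ_jV_j\le UJ(g)\le UJ(\hat m_n)+UJ(m_0). \tag{10}$$

So (9) holds with $W=UJ(m_0)$.

*The case $r>k$.* Here $s=r-1\ge1$, and $\hat m_n^{(s)}$ and $m_0^{(s)}$ are monotone with values in $[-D,D]$. For $2\le j\le L-2$, let $v_j$ be the variation of $m_0^{(s)}$ on the smallest interval containing $I_{j-1}$ and $I_{j+1}$. Suppose that $\hat m_n^{(s)}$ is non-decreasing. For all $t\in I_{j-1}$ and $t'\in I_{j+1}$,

$$V_j\le\hat m_n^{(s)}(t')-\hat m_n^{(s)}(t)+v_j\le g^{(s)}(t')-g^{(s)}(t)+2v_j .$$

Take the infimum over $t$ and $t'$, applying lemma 3 to $g$ on $B_{j+1}$ and to $-g$ on $B_{j-1}$. This yields

$$V_j\le\frac{|g|_{j-1}+|g|_{j+1}}N+2v_j. \tag{11}$$

If $\hat m_n^{(s)}$ is non-increasing, the same argument for $-\hat m_n$ and $-m_0$ gives (11) again.

For the remaining values of $j$, of which there are at most three, put $v_j=2D$ and use $V_j\le4D=2v_j$.

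The $v_j$ are deterministic, and $\sum_jv_j\le12D$. Indeed, the intervals that define $v_2,\dots,v_{L-2}$ have disjoint interiors when $j$ runs through one residue class modulo 3. Each class therefore contributes at most $2D$, and the remaining values of $j$ contribute at most $6D$.

Put $W=2\sum_jv_jZ_j$, so that $EW\le24\kappa D$. By (11) and the Cauchy–Schwarz inequality,

$$N\sum_jZ_jV_j\le2T|g|+NW.$$

Together with (8), this proves (9) with $U=0$.

*Conclusion.* Insert (9) into (7) and use

$$6T|g|\le\tfrac12|g|^2+18T^2,\qquad 2UJ(\hat m_n)\le\tfrac12\mu_nJ(\hat m_n)^2+2U^2/\mu_n.$$

After rearranging and multiplying by $2/N$ we obtain

$$n^{2p/(2p+1)}\|\hat m_n-m_0\|_n^2+\mu_nJ(\hat m_n)^2\le\frac{36T^2}N+4W+\frac{4U^2}{\mu_n}+2\mu_nJ(m_0)^2. \tag{12}$$

This holds for every outcome of the errors and of $\lambda_n$. The right hand side is $O_P(1)$ by Markov's inequality. Since $\mu_n^{-1}=O_P(1)$, both parts of (4) follow. ∎

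*Proof of lemma 1.* Go through the indices from left to right, and close the current block as soon as its value of $\rho$ is at least $N$. Any indices left at the end form the last block.

We have $|\pi_z|\le1$ on $[0,1]$, and a minimizing $z$ stays admissible when a block is enlarged. Hence a single index has $\rho\le1$, and adding an index raises $\rho$ by at most 1. Thus $\rho(B_j)\le N+1\le2N$ for all $j$.

For $j<L$ we have $N^2\le\rho(B_j)^2\le(\#B_j)\,h_j^{2s}$, with $0^0=1$. So either $h_j>1/N$, or $\#B_j\ge N^{2s+2}=n/N$. Each alternative occurs for at most $N$ blocks. Hence $L\le2N+1\le3N$. ∎

For lemmas 2 and 3 we need Newton's interpolation formula with its classical integral remainder, due to Genocchi and Hermite. We prove it in the form that we use. A polynomial of degree less than 0 is understood to be zero.

**Lemma 4**

*Let $I\subset[0,1]$ be a closed interval, $s\ge0$, $z\in I^s$ and $g\in\mathcal G_s$. Then $g=q+\pi_z\phi$ on $I$, where $q$ is a polynomial of degree less than $s$ and*

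$$\inf_I\phi\ge\inf_Ig^{(s)},\qquad V(\phi,I)\le V(g^{(s)},I).$$

*Proof of lemma 4.* We use induction on $s$. For $s=0$ take $\phi=g$. For $s\ge1$ write

$$g(x)=g(z_s)+\frac{x-z_s}s\,G(x),\qquad G(x)=s\int_0^1g'\{z_s+u(x-z_s)\}\,du .$$

By Fubini's theorem, $G$ is an $(s-1)$-fold indefinite integral of

$$G^{(s-1)}(x)=\int_0^1g^{(s)}\{z_s+u(x-z_s)\}\,su^{s-1}\,du .$$

Here $su^{s-1}du$ is a probability measure. Each map $x\mapsto z_s+u(x-z_s)$ is non-decreasing and sends both $I$ and $[0,1]$ into themselves. Therefore $G\in\mathcal G_{s-1}$, and on $I$ the function $G^{(s-1)}$ has no smaller infimum and no larger variation than $g^{(s)}$. Apply the induction hypothesis to $G$ and $(z_1,\dots,z_{s-1})$, and substitute the result in the formula for $g$. ∎

*Proof of lemma 2.* Fix a deterministic $z$ that attains $\rho(B_j)$. Let $\xi$ be the Euclidean length of the projection of $(\epsilon_i)_{i\in B_j}$ onto the polynomials of degree at most $s$, evaluated at the design points of the block. This space has dimension at most $p$, so $E\xi^2\le p\sigma^2$. For $i\in B_j$ put

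$$S_i=\sum_{l\in B_j,\ l\le i}\epsilon_l\pi_z(x_l),\qquad S^*=\max_{i\in B_j}|S_i| .$$

Doob's inequality states that the expected maximal square of a finite martingale is at most four times the second moment of its last term. Hence

$$E(S^*)^2\le4\sigma^2\rho(B_j)^2\le16\sigma^2N^2 .$$

Thus $Z_j=2\xi+S^*/N$ satisfies $EZ_j^2\le\kappa^2$.

Let $g\in\mathcal G_s$ and $V=V(g^{(s)},I_j)$, and take $q$ and $\phi$ from lemma 4. With $b$ the last design point of the block, put $Q=q+\phi(b)\pi_z$ and $\psi=\phi-\phi(b)$. Then, on $I_j$,

$$g=Q+\pi_z\psi,\qquad \deg Q\le s,\qquad \psi(b)=0,\qquad |\psi|\le V(\psi,I_j)\le V .$$

For the polynomial part,

$$\sum_{i\in B_j}\epsilon_iQ(x_i)\le\xi\,|Q|_j\le\xi\,(|g|_j+|\pi_z\psi|_j)\le\xi\,(|g|_j+2NV).$$

For the remainder, summation by parts gives

$$\sum_{i\in B_j}\epsilon_i\pi_z(x_i)\psi(x_i)=\sum_{i:\ i,\,i+1\in B_j}S_i\{\psi(x_i)-\psi(x_{i+1})\}\le S^*V .$$

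Adding the two bounds proves (5). ∎

*Proof of lemma 3.* We use the classical fact that a best approximating polynomial interpolates; compare Phillips (1970). Because $\rho(B_j)>0$, the block has more than $s$ distinct design points. Let $e$ be $g$ minus its least squares fit on $B_j$ by a polynomial of degree less than $s$. Then $e$ is continuous, $e^{(s)}=g^{(s)}$ and $|e|_j\le|g|_j$.

The function $e$ has at least $s$ distinct zeros in $I_j$. To see this, suppose that it has fewer, and let $P(x)$ be the product of the factors $x-y$ over the points $y$ at which $e$ changes sign in $I_j$. Then $\deg P<s$. The product $Pe$ keeps one sign on $I_j$ and vanishes only at zeros of $e$, hence not at all design points of the block. So $\sum_{i\in B_j}P(x_i)e(x_i)\ne0$, which contradicts the normal equations.

Apply lemma 4 to $e$, with $s$ distinct zeros as $z_1,\dots,z_s$. The polynomial $q$ vanishes at these points, so $q=0$. Thus $e=\pi_z\phi$ on $I_j$, with $\phi\ge\gamma:=\inf_{I_j}g^{(s)}$. If $\gamma\le0$, (6) is trivial. Otherwise

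$$|g|_j\ge|e|_j\ge\gamma\,|\pi_z|_j\ge\gamma\,\rho(B_j)\ge\gamma N. \qquad ∎$$

This completes the proof of proposition 1.

*Proof of proposition 2.* Let $M=\lceil N\rceil$, and let $w\ne0$ be an infinitely differentiable function on $\mathbb R$ with compact support in $(0,1)$. For $\theta\in\{-1,1\}^M$ put

$$m_\theta(x)=\alpha x^r+\sum_{j=1}^M\theta_jw_j(x),\qquad w_j(x)=\beta M^{-p}w(Mx-j+1).$$

The $w_j$ have disjoint supports. The derivatives of orders $0,\dots,p$ of their signed sum are therefore bounded by $C_w\beta$, where $C_w$ depends only on $w$ and $p$. Choose $\alpha,\beta>0$ with $2\alpha r!\le\min(D,\sqrt A)$ and $C_w\beta<\alpha r!$. Then $m_\theta^{(r)}>0$ and $m_\theta\in\mathcal M_{k,r}(A,D)$ for every $\theta$.

By the condition on the design, $\|w_j\|^2$ is of exact order $M^{-2p-1}$, that is $1/n$, uniformly in $j$ and for both norms. Let $\tilde m_n$ be an estimator, which we may assume to have finite norm. Let $\tilde\theta_j$ be the coefficient of $w_j$ in the orthogonal projection of $\tilde m_n-\alpha x^r$ onto the span of $w_1,\dots,w_M$. Then

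$$\|\tilde m_n-m_\theta\|^2\ge\sum_{j=1}^M\|w_j\|^2(\tilde\theta_j-\theta_j)^2. \tag{13}$$

Now let the $\theta_j$ be independent uniform signs. The likelihood factorizes over $j$, and the posterior law of $\theta_j$ depends only on

$$\eta_j=\frac{\sum_i(Y_i-\alpha x_i^r)w_j(x_i)}{n\|w_j\|_n^2}.$$

Given $\theta$, this variable is $N(\theta_j,\tau_j^2)$, where $\tau_j^2=\sigma^2/(n\|w_j\|_n^2)$ lies between two positive constants for large $n$. The posterior variance of $\theta_j$ is $\cosh^{-2}(\eta_j/\tau_j^2)$. Its expectation is bounded away from zero, and hence so is $E(\tilde\theta_j-\theta_j)^2$. By (13), the average risk over $\theta$ is at least a positive constant times $M/n\ge n^{-2p/(2p+1)}$. ∎

*Proof of corollary 1.* The derivation of (12) used only that $\hat m_n$ and $m_0$ lie in $\mathcal M_{k,r}(D)$ and satisfy (7). Let $\Delta_n$ be the left hand side of (12) divided by $\mu_n+\mu_n^{-1}$. If $J(m_0)^2\le A$, then

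$$E\Delta_n\le E(36T^2/N+4W+4U^2)+2A\le C,$$

where $C$ depends only on $p$, $\sigma$, $A$ and, if $r>k$, on $D$. This gives (i). It also gives (iii), because for deterministic $\lambda_n$ the sequence $\mu_n+\mu_n^{-1}$ is bounded.

For (ii), condition on $X_1,\dots,X_n$ and put these points in increasing order. The errors are conditionally independent and centred, and they satisfy (3) conditionally. Taking $A\ge J(m_0)^2$, we get $E(\Delta_n\mid X_1,\dots,X_n)\le C$. Hence $\Delta_n=O_P(1)$, and (4) follows. ∎
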